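\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{\textbf{Approximation of arbitrary flows by inhibitory elapsed time networks with a similarity learning rule}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Torres and Salort coupled the elapsed time model to a learning process and conjectured that inhibitory networks always converge to a stationary state, both in the full system and in its slow learning limit. We disprove both conjectures for the firing rate, the Gaussian similarity rule and the inputs of their spatially-inhomogeneous simulations, and for every value of the connectivity parameter. More precisely, given an inward-pointing vector field on a ball of any dimension and any accuracy, there is an open set of initial data for which a polynomial read-out of the activity follows an approximate trajectory of this field for all times. The starting point is arbitrary. In particular there are robust oscillations and chaotic solutions. The spatial density of neurons, which is part of the data, depends on the field and on the accuracy, and it is strongly concentrated. The result extends to general rates when learning is slow enough. It also holds with a uniform density if the Gaussian is narrow and the input and connectivity are suitably chosen. For a narrow Gaussian the conjectured spatial homogenization fails as well.
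\end{abstract}

\section{Introduction}
The elapsed time model describes a population of neurons by the time since their last discharge. For a single population, relaxation to equilibrium was studied by Pakdaman et al.\ in \cite{PPS1,PPS2}, Mischler et al.\ in \cite{MQW}, Ca\~nizo and Yolda\c{s} in \cite{CY} and C\'aceres et al.\ in \cite{CPST}. Excitation can sustain oscillations \cite{PPS2,CPST}. In contrast, Perthame et al.\ proved in \cite{PRS} that, under a non-degeneracy condition, an inhibitory population without delay converges to its steady state whatever the strength of the coupling.

Torres and Salort added space and learning in \cite{TS}. Their system reads
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\varepsilon\partial_t n+\partial_s n+p(s,S(t,x))\,n=0,\\[3pt]
N(t,x)=n(t,0,x)=\int_0^\infty p(s,S(t,x))\,n(t,s,x)\,ds,\\[3pt]
S(t,x)=\int_\Omega w(t,x,y)N(t,y)\,dy+I(x),\\[3pt]
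\partial_t w=-w+\gamma\, G(N(t,x),N(t,y)),
\end{array}\right.
\end{equation}
for $t,s>0$ and $x,y$ in a bounded domain $\Omega$. Here $p$ is the firing rate, $N$ the activity, $S$ the stimulation, $I\in\C_b(\Omega)$ a static input, $w$ the connectivity kernel and $\gamma>0$ the connectivity parameter. The network is inhibitory if $p$ is non-increasing in $S$. The original model has $\varepsilon=1$, and $\varepsilon=0$ is the slow learning limit. A \emph{datum} is a pair of non-negative functions $n_0\in\C_b(\Omega,L^1_s)\cap L^\infty_{s,x}$ and $w_0\in\C_b(\Omega\times\Omega)$, and distances between data are measured in these norms. The density of neurons $g(x)=\int_0^\infty n_0(s,x)\,ds$ is conserved. When $\varepsilon=0$, only $g$ and $w_0$ are prescribed.

Convergence to equilibrium is proved in \cite{TS} for weak interconnections. From simulations with the Hebbian rule $G(a,b)=ab$ and with a similarity rule inspired by Abbassian et al.\ \cite{AFH}, the authors were led to the following conjectures \cite[Sections 6 and 7]{TS}.
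\begin{itemize}
\item[(C1)] In the inhibitory case every solution of the full system converges to a steady state.
\item[(C2)] The same is true for the limit system $\varepsilon=0$, for every $\gamma$.
\item[(C3)] If $g$ and $I$ are constant, solutions become spatially homogeneous.
\end{itemize}
They are plausible, because the connections are inhibitory, have no delay and become symmetric. Moreover, rate networks with symmetric Hebbian plasticity have a Lyapunov function \cite{DH}.

This article concerns the similarity rule
\begin{equation}\label{rule}
G(a,b)=\phi(ab)\,\Gamma(a-b),\qquad \Gamma(u)=e^{-u^2},\qquad \phi\in \C^1,\quad 0<\phi\le1,\quad\phi(+\infty)=1 .
\end{equation}
Our main example is the one simulated in \cite{TS}:
\begin{equation}\label{example}
\Omega=(0,1),\qquad p=\one_{\{s>S\}},\qquad \phi(r)=\frac1{1+e^{2-2r}},\qquad I(x)=\sin^2(2\pi x)\ \text{ or }\ 5\sin^2(2\pi x).
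\end{equation}
We show that (C1) and (C2) fail in this example for every $\gamma>0$. In fact, by choosing only the datum, this fixed system can be made to follow any inward-pointing flow on a ball, with any accuracy on the velocity and for all times. The behavior persists under small perturbations of the datum. The densities $g$ that we use are very concentrated. This is consistent with \cite{TS}, where the smallness conditions depend on $\|g\|_\infty$. If the Gaussian is narrow we can take $g$ constant and choose $I$ and $\gamma$ instead, and in that setting we also disprove (C3). We make no claim about the rule $G(a,b)=ab$.

We now state the hypotheses. They involve one reference value $S_0$ of the stimulation. Put
$$\Pi(s,S)=e^{-\int_0^sp(\tau,S)\,d\tau},\qquad F(S)=\Big(\int_0^\infty\Pi(s,S)\,ds\Big)^{-1},\qquad \Pi_0=\Pi(\cdot,S_0),\qquad F_0=F(S_0).$$
\begin{itemize}
\item[(A1)] We have $b_0:=-F'(S_0)/F_0\neq0$, and $p$ is of one of the following types.
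\begin{itemize}
\item[(a)] $p\in W^{1,\infty}$, $p_*\one_{\{s>s_*\}}\le p\le p_\infty$ with $p_*>0$, and $\partial_Sp(s,S_0)$ exists for a.e.\ $s$.
\item[(b)] $p=p_\infty\one_{\{s>\sigma(S)\}}$, where $\sigma\ge0$ is Lipschitz, and is positive and differentiable at $S_0$.
\end{itemize}
\end{itemize}
Inhibitory rates give $b_0>0$. In case (b) we set $\partial_Sp(\cdot,S_0)=-p_\infty\sigma'(S_0)\delta_{\sigma(S_0)}$. With a hat denoting the Laplace transform, define
$$\Psi(r)=-\int_0^\infty\Pi_0(r+s)\,\partial_Sp(s,S_0)\,ds,\qquad H(z)=\frac{\hat\Psi(z)}{b_0\,\hat\Pi_0(z)} .$$
Since $\hat\Psi(0)=(1/F)'(S_0)$, we have $H(0)=1$. The other two hypotheses are the following.
\begin{itemize}
\item[(A2)] The function $Q(z)=1+(1-H(\varepsilon z))/z$ does not vanish for $\re z\ge0$.
\item[(A3)] There is $c>0$ such that $|\{x\in\Omega:|I(x)-S_0|<r\}|\ge cr$ for all small $r>0$.
\end{itemize}
Hypothesis (A2) always holds when $\varepsilon$ is small, and it holds for $p=\one_{\{s>S\}}$ when $\varepsilon\le1$ and $0<S_0\le 1$ (Lemma \ref{checkA2}). By differentiation of measures, (A3) holds for almost every $S_0$ with respect to the image of the Lebesgue measure under $I$.

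The realization of arbitrary vector fields goes back to Pol\'a\v{c}ik \cite{Po} and Vakulenko \cite{Va} for dissipative equations, and to Funahashi and Nakamura \cite{FN} for recurrent networks. See also Kozlov and Vakulenko \cite{KV} for Lotka--Volterra systems. In these works the target field is encoded in coefficients that one is free to choose. Chaos in plastic networks with random asymmetric couplings is studied by Clark and Abbott in \cite{CA}. In our main result neither the nonlinearities nor the long term connectivity can be chosen: the equation is fixed, and $w_0$ is forgotten at the rate $e^{-t}$.

The mechanism is that neurons of similar activity form clusters, which move on the activity axis like weighted particles with the even interaction $\Gamma$. Clusters whose sizes grow geometrically act as a passive ladder circuit. A light cluster at the inflection point of $\Gamma$ acts as a van der Pol element. We prove that this circuit can follow any flow, and that its oscillation keeps the light cluster from splitting.

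The article proceeds as follows. Section \ref{sec:wp} treats the linear response and well-posedness. Section \ref{sec:main} states the main theorem and its consequences. The circuit is studied in Section \ref{sec:ode} and is built inside the network in Section \ref{sec:clusters}. Section \ref{sec:hom} deals with a uniform density.

\section{Linear response and well-posedness}\label{sec:wp}
\subsection{The linear problem}
For a given continuous $S$ and $\varepsilon>0$, the first two lines of \eqref{sys} have a unique solution, which is non-negative and conserves mass \cite[Lemma 1]{TS}. Hence the evolution is non-expansive in $L^1_s$. In particular, changing $n_0$ by $\delta$ in $L^1_s$ changes $N$ by at most $p_\infty\delta$ at all times. For $\varepsilon=0$ we have $N=gF(S)$, and the last statement remains true.

Let $\mathcal M$ be the convolution algebra of measures $c\,\delta_0+k(t)\,dt$ on $[0,\infty)$ that have an exponential moment. By the Paley--Wiener theorem \cite[Chapter 2]{GLS}, such a measure is invertible in $\mathcal M$ if $c\ne0$ and its transform has no zero in $\re z\ge0$. Put
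$$a_0=\Pi_0+\Pi_0'=(1-p(\cdot,S_0))\,\Pi_0 .$$
The transform of $\delta_0+a_0$ is $(1+z)\hat\Pi_0$. It has no zero in $\re z\ge 0$, because $\hat\Pi_0(0)>0$ and $1-z\hat\Pi_0$ is the transform of the probability density $-\Pi_0'$. Therefore $H$ is the transform of
$$\Hc=b_0^{-1}(\delta_0+a_0)^{-1}*\big(\Psi(0)\delta_0+\Psi+\Psi'\big)\in\mathcal M .$$
We write $\Hc_\varepsilon$ for the measure with transform $H(\varepsilon z)$. It has total mass $1$, and $\Hc_0=\delta_0$.

\begin{lem}[Linear response]\label{response}
Assume (A1). Let $S$ be continuous on $[0,T]$ and equal to a constant $S_{in}$ for $t<0$, with $|S-S_0|\le\rho$. The activity issued from the profile $F(S_{in})\Pi(\cdot,S_{in})$ satisfies
$$N=F_0\big(1-b_0\,\Hc_\varepsilon*(S-S_0)\big)+o(\rho)\qquad\text{as }\rho\to0,$$
uniformly with respect to $S$, $T$ and $t\le T$.
\end{lem}

\begin{proof}
For $\varepsilon=0$ this is the differentiability of $F$. Otherwise we rescale time so that $\varepsilon=1$, and we put $N=F(S_{in})$ for $t<0$. The method of characteristics and the identities $N=\int pn\,ds$ and $\int n\,ds=1$ give, for all $t\le T$,
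$$N(t)+\int_0^\infty a(t,s)N(t-s)\,ds=1,\qquad a(t,s)=\big(1-p(s,S(t))\big)\,e^{-\int_0^sp(\tau,S(t-s+\tau))\,d\tau}.$$
Let $v=S-S_0$ and $D(t,s)=p(s,S_0)-p(s,S(t))$. In both cases of (A1) we have $\int_0^s\sup_t|D(t,\tau)|\,d\tau\le C\rho(1+s)$, and $\Pi_0$ decays exponentially. Expanding the exponential, we get $\|a(t,\cdot)-a_0\|_{L^1}\le C\rho$ and
$$\int_0^\infty(a-a_0)\,ds=\int_0^\infty\Pi_0(s)D(t,s)\,ds+\int_0^\infty\!\!\int_0^\infty a_0(r+\tau)D(t-r,\tau)\,d\tau\,dr+O(\rho^2).$$
The right-hand side equals $\Psi(0)v+(\Psi+\Psi')*v+o(\rho)$. This follows from dominated convergence in case (a), and from the continuity of $\Pi_0$ and of the translations of $a_0$ in $L^1$ in case (b). Thus
$$(\delta_0+a_0)*(N-F_0)=-F_0\big(\Psi(0)v+(\Psi+\Psi')*v\big)+o(\rho)+O\big(\rho\,\|N-F_0\|_\infty\big).$$
We apply the inverse of $\delta_0+a_0$. This gives first $\|N-F_0\|_\infty\le C\rho$ and then the claim.
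\end{proof}

Hypothesis (A2) says that the memory $\Hc_\varepsilon$ acts on slow motions only as a change of time scale.

\begin{lem}\label{memory}
Assume (A1) and (A2). Then $Q(0)>0$. Let $\zeta$ be Lipschitz and constant for $t\le0$, and put $\theta=\Hc_\varepsilon*\zeta$ and $\mathcal V=\dot\zeta+\zeta-\theta$. Then
$$\Big|\theta(t)-\theta(0)-\frac1{Q(0)}\int_0^t\mathcal V\Big|\le C\sup_{[0,t]}|\mathcal V|,$$
where $C$ depends only on $\Hc_\varepsilon$.
\end{lem}

\begin{proof}
On $[0,\infty)$ the function $Q$ is real, does not vanish and tends to $1$, so $Q(0)>0$. With $\mathcal K_\varepsilon(r)=\Hc_\varepsilon((r,\infty))$ we have $\zeta-\theta=\mathcal K_\varepsilon*\dot\zeta$. Hence $\mathcal V=(\delta_0+\mathcal K_\varepsilon)*\dot\zeta$, and the transform of $\delta_0+\mathcal K_\varepsilon$ is $Q$. It follows that $\theta-\theta(0)$ is the convolution of $t\mapsto\int_0^t\mathcal V$ with $\Hc_\varepsilon*(\delta_0+\mathcal K_\varepsilon)^{-1}$. This measure has mass $1/Q(0)$ and a finite first moment, which gives the estimate.
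\end{proof}

\begin{lem}\label{checkA2}
Under (A1), hypothesis (A2) holds for all $\varepsilon\in[0,\varepsilon_0]$, where $\varepsilon_0>0$ depends only on $p$ and $S_0$. For $p=\one_{\{s>S\}}$ and $0<S_0\le1$, it holds for all $\varepsilon\in[0,1]$.
\end{lem}

\begin{proof}
The first claim follows from $|Q-1|\le\|\mathcal K_\varepsilon\|_{L^1}=\varepsilon\|\mathcal K_1\|_{L^1}$. For the second, we have $\Psi(r)=e^{-r}$ and $(1+z)\hat\Pi_0=1+\int_0^{S_0}e^{-zs}ds$. So $H(z)=(1+S_0)/(1+\int_0^{S_0}e^{-zs}ds)$ and
$$Q(z)=\frac{H(\varepsilon z)}{1+S_0}\Big(1+\int_0^{S_0}\big(1-\varepsilon(S_0-s)\big)e^{-\varepsilon zs}\,ds\Big).$$
For $0<\varepsilon\le1$ the integral has modulus at most $S_0-\varepsilon S_0^2/2<1$.
\end{proof}

\subsection{The non-linear problem}
We need a weighted version of the contraction argument of \cite[Section 2]{TS}, which allows $g$ to be large.

\begin{lem}[Well-posedness]\label{wp}
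Assume (A1), and let $G\ge0$ be bounded and of class $\C^1$. There is a constant $L$, depending only on $p$, with the following property. Put
$$\ell(y)=L\big(g(y)+\|n_0(\cdot,y)\|_\infty\big),\qquad M(t)=\sup_x\int_\Omega w(t,x,y)\,\ell(y)\,dy .$$
If $M(0)<\frac12$, then \eqref{sys} has a unique local solution with $S$ bounded and continuous, and it can be continued as long as $M\le\frac12$. Among solutions satisfying this bound, $(N,w)$ depends continuously on the datum, locally uniformly in time.
\end{lem}

\begin{proof}
Given $S$, solve the equations for $n$ and $w$. We have $N\le p_\infty g$ and $n(t,\cdot,y)\le\max\{\|n_0(\cdot,y)\|_\infty,p_\infty g(y)\}$. So for a suitable $L$,
$$\int_0^\infty|p(s,S_1)-p(s,S_2)|\,n\,ds\le\ell(y)\,|S_1-S_2| .$$
On $[0,T]$ we deduce, as in \cite{TS}, that $|N_1-N_2|(t,y)\le(1+CT)\,\ell(y)\|S_1-S_2\|_\infty$. For $\varepsilon=0$ this bound holds because $F$ is Lipschitz. Moreover $|w_1-w_2|\le CT\|S_1-S_2\|_\infty$ and $|w-w_0|\le CT$. Thus $S\mapsto I+\int wN\,dy$ has Lipschitz constant at most $M(0)+CT$ on $\C_b([0,T]\times\Omega)$. The constant $C$ is controlled by the bounds above and by $w\le\max\{\|w_0\|_\infty,\gamma\|G\|_\infty\}$, which are uniform in time. We can therefore iterate the contraction principle with a fixed step, and this also gives continuous dependence.
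\end{proof}

\section{Long term behavior}\label{sec:main}
We write $\B_r$ for the closed ball of radius $r$ centered at $0$. An \emph{$\eta$-trajectory} of a vector field $X$ is a locally Lipschitz curve $q$ with $|\dot q-X(q)|\le\eta$ almost everywhere. For finitely many sets $\Omega_i\subset\Omega$, we denote by $\bar N(t)$ the vector of the averages of $N(t,\cdot)$ over these sets.

\begin{thm}[Approximation of arbitrary flows]\label{main}
Let $G$ be given by \eqref{rule}, let $\gamma>0$ and $\varepsilon\ge0$, and assume (A1)--(A3). Let $X$ be a continuous vector field on $\R^d$ with $X(q)\cdot q<0$ for $|q|\ge1$, and let $\eta>0$. Then there exist
\begin{itemize}
\item finitely many disjoint compact sets $\Omega_i\subset\Omega$ of positive measure,
\item a polynomial map $\mathcal P$ with values in $\R^d$, and constants $\lambda_0,\delta_1>0$,
\item a continuous family of data $(\mathcal D(q_0))_{q_0\in\B_1}$, with symmetric kernels and a common density of mass $1$,
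\end{itemize}
with the following property. For every $q_0\in\B_1$ and every datum within $\delta_1$ of $\mathcal D(q_0)$, system \eqref{sys} has a unique global solution, and there is an $\eta$-trajectory $q$ of $X$ such that
$$|q(0)-q_0|\le\eta,\qquad |\mathcal P(\bar N(t))-q(\lambda_0 t)|\le\eta\quad\text{for all }t\ge0 .$$
The curve $q$ depends continuously on the datum, locally uniformly in time.
\end{thm}

The proof occupies the next two sections. We first draw the consequences.

\begin{cor}[Oscillations and chaos]\label{cor}
Let $G$ be given by \eqref{rule}, let $\gamma>0$ and $\varepsilon\ge0$, and assume (A1)--(A3).
\begin{enumerate}
\item There is a non-empty open set of data for which $N(t)$ has no limit as $t\to\infty$, even weakly in $L^1(\Omega)$.
\item There are a density $g$, sets $\Omega_i$, two disjoint compact sets $K_+,K_-$ and $T>0$ with the following property. For every sequence $(a_j)\in\{+,-\}^{\mathbb N}$ there are a solution with density $g$ and times $0=t_0<t_1<\cdots$, with $T\le t_{j+1}-t_j\le2T$, such that during $[t_j,t_{j+1}]$ the vector $\bar N$ visits $K_{a_j}$ and avoids the other set.
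\end{enumerate}
This applies to the example \eqref{example} for every $\gamma>0$ and every $\varepsilon\in[0,1]$. Hence (C1) and (C2) are false.
\end{cor}

\begin{proof}
For the first point, take a planar field with an attracting hyperbolic cycle. For small $\eta$, the $\eta$-trajectories that start near the cycle stay in a thin annulus and turn forever. So $\mathcal P(\bar N)$ does not converge.

For the second point we use a standard horseshoe argument, see \cite{KY}. Take a Smale horseshoe map of a disc that is given on the strips $V_\pm=\{|u\mp\frac12|\le\frac14,\ |v|\le1\}$ by
$$(u,v)\mapsto\pm\big(8(u\mp\tfrac12),\ \tfrac v8+\tfrac12\big).$$
Suspend it in a solid torus inside the unit ball of $\R^3$, with angle $\varphi\in\R/\mathbb Z$ and $\dot\varphi=1$. Extend this field to a field $X$ as in Theorem \ref{main}. Let $q_0$ run through the arc of $\{\varphi=\frac12\}$ that flows to the segment $\{|u|\le2,\ v=0\}$ of the section $\{\varphi=0\}$.

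Let $\eta$ be small. As long as the previous crossings of the section lie in $V_+\cup V_-$, the next crossing of $q$ is continuous in $q_0$ and lies within $O(\eta)$ of the image of the previous one. Suppose that on a compact subarc the $j$-th crossing satisfies $|v|\le1$ and joins $\{u\le-1\}$ to $\{u\ge1\}$. On a smaller compact subarc it stays in $V_{a_j}$ and joins the two vertical sides. On that subarc the next crossing has the property we started from. A point common to these nested subarcs has the itinerary $(a_j)$. We take for $K_\pm$ the preimages under $\mathcal P$ of small closed neighborhoods of $V_\pm\times\{0\}$, intersected with a large ball. For $j\ge1$ we take for $\lambda_0t_j$ the successive returns of $q$ to $\{\varphi=\frac12\}$.

In the example \eqref{example}, the value $S_0=\frac12$ satisfies (A1) and (A3), and (A2) follows from Lemma \ref{checkA2}.
\end{proof}

The corollary also applies, for all small $\varepsilon\ge0$, to any input $I\in\C_b(\Omega)$ and any rate of type (a) that is $\C^1$ in $S$ with $F'<0$.

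\section{A universal chain of oscillators}\label{sec:ode}
This section is about ordinary differential equations only, and the notation of its proofs is local to it.

\subsection{Models of a vector field}
\begin{defi}
Let $X$ be a continuous vector field on $\B_r\subset\R^d$. A continuous vector field $Y$ on $\R^m$ is an \emph{$(r,\eta)$-model} of $X$ if there are a polynomial map $\pi:\R^m\to\R^d$, a continuous map $\iota:\B_r\to\R^m$ with $\pi\circ\iota=\mathrm{id}$, and constants $\lambda,\delta,r'>0$ such that the following holds. Call a $\delta$-trajectory $z:[0,T]\to\R^m$ of $Y$, with $T\geq0$, \emph{admissible} if it starts within $\delta$ of $\iota(\B_r)$ and $\pi(z)$ stays in $\B_r$. Then every admissible $z$ stays in $\B_{r'}$, and $\tau\mapsto\pi(z(\tau/\lambda))$ is an $\eta$-trajectory of $X$.

A class of vector fields is \emph{universal} if it contains an $(r,\eta)$-model of every continuous field, for all $d$, $r$ and $\eta$.
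\end{defi}

Models can be composed. If $Y$ is as above and $Y'$ is an $(r'+1,\delta)$-model of $Y$, then $Y'$ is an $(r,\eta)$-model of $X$, with maps $\pi\circ\pi'$ and $\iota'\circ\iota$. Indeed, decrease $\delta'$ so that $\pi'(z(0))$ is within $\delta$ of $\iota(\B_r)$. As long as $\pi'(z)$ stays in $\B_{r'+1}$, it is admissible for $Y$ after the change of time. So it stays in $\B_{r'}$, and it can never leave $\B_{r'+1}$.

In particular, a model remains a model after an invertible affine change of variables, or after a perturbation that is small enough on $\B_{r'+1}$. We also use two classical reductions, namely Tikhonov's elimination of fast variables and averaging (see \cite{SVM}), in the following form.

\begin{lem}[Fast variables]\label{fast}
Let $X(q,f)$ and $Z(q,f)$ be smooth. Let $f_0$ be smooth near $\B_r$, with $Z(q,f_0(q))=0$, and assume that the spectrum of $A(q)=D_fZ(q,f_0(q))$ lies in $\{\re z<0\}$. Consider
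$$\dot q=X(q,f)+o(1),\qquad \dot f=\kappa\,\big(Z(q,f)+o(1)\big),$$
where the remainders vanish locally uniformly as $\kappa\to\infty$. For large $\kappa$ this is an $(r,\eta)$-model of $X(q,f_0(q))$, with $\pi(q,f)=q$ and with $r'$ independent of $\kappa$.
\end{lem}

\begin{proof}
Take $\iota(q)=(q,f_0(q))$ and $e=f-f_0(q)$. Let $P(q)$ be the positive definite solution of $A^TP+PA=-\mathrm{Id}$. While $|e|$ is small, an admissible trajectory satisfies
$$\tfrac d{dt}\langle Pe,e\rangle\le-\kappa|e|\big(\tfrac12|e|-o(1)-C\delta\big).$$
Hence $|e|\le C\delta+o(1)$ throughout. It suffices to take $\delta$ small and $\kappa$ large.
\end{proof}

\begin{lem}[Averaging]\label{avg}
Let $J$ be a skew-symmetric matrix, $Y$ a polynomial field, and $\bar Y(z)$ the time average of $e^{-Jt}Y(e^{Jt}z)$. Assume that $\bar Y$ is an $(r,\eta)$-model of $X$ with $\pi\circ e^{Jt}=\pi$. For large $\omega$, the field $\omega J+Y$ is an $(r,\eta)$-model of $X$ with constants independent of $\omega$. Its admissible trajectories have the form $e^{\omega Jt}\tilde z(t)+O(1/\omega)$, with $\tilde z$ admissible for $\bar Y$.
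\end{lem}

\begin{proof}
On polynomial fields of bounded degree, the operator $\Xi\mapsto D\Xi\,Jz-J\Xi$ is diagonalizable over $\mathbb C$, and averaging is the spectral projection on its kernel. So there is a polynomial $\Xi$ with $D\Xi\,Jz-J\Xi=\bar Y-Y$. Put $\Phi=\mathrm{id}+\Xi/\omega$. If $z$ is a $\delta/2$-trajectory of $\omega J+Y$ in $\B_{r'+1}$, then $\tilde z=e^{-\omega Jt}\Phi(z)$ satisfies $|\dot{\tilde z}-\bar Y(\tilde z)|\le\delta/2+O(1/\omega)$. We conclude as for the composition of models, with $\pi\circ\Phi$, $\Phi^{-1}\circ\iota$, $\delta/2$ and $r'+1$.
\end{proof}

\subsection{A scalar equation with one square}
We start from a variant of the known universality of quadratic systems \cite{Va}.

\begin{lem}\label{quad}
The class of fields $Y_j(x)=r_j+\sum_la_{jl}x_l+b_jx_j^2$, in all dimensions, is universal.
\end{lem}

\begin{proof}
We may assume that $X$ is polynomial. Products are differences of squares. So $X(q)=\mathcal A(q,f)$, where $f_j=\ell_j(q,f_1,\dots,f_{j-1})^2$ and the maps $\mathcal A,\ell_j$ are affine. Now regard the $f_j$ as independent variables. For small $\mu>0$ put $x_j=\ell_j+\mu f_j$, so that $f$ is an affine function of $(q,x)$. The system
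$$\dot q=\mathcal A(q,f),\qquad\dot x_j=\kappa\,(x_j^2-f_j)$$
belongs to our class. The equations $f_j=(\ell_j+\mu f_j)^2$ have a smooth solution near $\B_r$ that is $O(\mu)$-close to the one for $\mu=0$. There the Jacobian of $(x_j^2-f_j)_j$ with respect to $x$ is triangular, with diagonal entries $2x_j-1/\mu<0$. Lemma \ref{fast} applies, and the reduced field is $X+O(\mu)$.
\end{proof}

Call a real polynomial \emph{stable} if all its roots have negative real part.

\begin{lem}\label{interp}
Given finitely many distinct $\nu_l>0$ and $v_l\in\mathbb C\setminus\{0\}$, there is a stable polynomial $A$ with simple roots such that $A(\ii\nu_l)=v_l$ for all $l$.
\end{lem}

\begin{proof}
Put $P_0=\prod_l(z^2+\nu_l^2)$. Suppose that $A_0$ is stable with simple roots, and that $\re\big(v_l/(P_0'A_0)(\ii\nu_l)\big)>0$ for all $l$. Let $A_1$ be the real polynomial of degree less than $\deg P_0$ with $A_1(\ii\nu_l)=v_l$. For large $t$, the roots of $A_1+tP_0A_0$ are simple. They are close to the roots of $A_0$, or equal to $\ii\nu_l-v_l/(t(P_0'A_0)(\ii\nu_l))+O(t^{-2})$, or conjugate to the latter. So this polynomial solves the problem.

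One such step multiplies each value $A_0(\ii\nu_l)$, independently, by any number whose argument lies in a fixed open interval of length $\pi$. Three steps from $A_0=1$ reach all non-zero values.
\end{proof}

The next proof stores each coordinate in the amplitude of a separate carrier frequency. Systems designed to carry many oscillation modes are studied, for another purpose, in \cite{HFPO}. We write $D=d/dt$ and regard scalar equations as first order systems.

\begin{prop}\label{scalar}
The class of equations $P(D)y=y^2$, with $P$ real, monic and of degree at least $3$, is universal.
\end{prop}

\begin{proof}
It suffices to model a field $Y$ on $\R^d$ of the form given in Lemma \ref{quad}.

\emph{Step 1: amplitude equations.} Let $\Sigma\subset\mathbb Z^d$ consist of the vectors $\pm e_j,\pm2e_j,\pm3e_j$ and $e_j-e_l$ with $j\ne l$. On the space $\{Z\in\mathbb C^\Sigma:Z_{-\alpha}=\overline{Z_\alpha}\}$ we consider
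\begin{equation}\label{env}
\dot Z_\alpha=\lambda_\alpha Z_\alpha+\rho_\alpha\sum_{\beta+\beta'=\alpha}Z_\beta Z_{\beta'},\qquad\lambda_{-\alpha}=\lambda_\alpha\in\R,\quad\rho_{-\alpha}=\overline{\rho_\alpha}.
\end{equation}
Write $A_j,B_j,C_j,D_{jl}$ for the components of index $e_j,2e_j,3e_j,e_j-e_l$. For a suitable choice of the coefficients, \eqref{env} reads
\begin{align*}
\dot A_j&=\mu^2r_jA_j+(1+\ii)\Big(B_j\bar A_j+C_j\bar B_j+\sum_{l\ne j}D_{jl}A_l\Big),&
\dot B_j&=\kappa\big(-B_j+\beta_j(A_j^2+2C_j\bar A_j)\big),\\
\dot D_{jl}&=\kappa\Big(-D_{jl}+\mu^2\tau_{jl}\Big(A_j\bar A_l+\sum_{k\ne j,l}D_{jk}D_{kl}\Big)\Big),&
\dot C_j&=\kappa\big(-C_j-\tfrac12b_jA_jB_j\big),
\end{align*}
where
$$\beta_j=\mu(1+\ii)+\mu^2a_{jj},\qquad\tau_{jl}=\tfrac12(a_{jl}+a_{lj})+\tfrac{\ii}2(a_{lj}-a_{jl}).$$
At $\mu=0$ the fast equations have the equilibrium $B=C=D=0$, and all eigenvalues there equal $-\kappa$. For $A$ in a fixed ball and $\mu$ small, this equilibrium persists, stays stable and is given by
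$$B_j=\frac{\beta_jA_j^2}{1+b_j\beta_jE_j},\qquad C_j=-\tfrac12b_jA_jB_j,\qquad D_{jl}=\mu^2\tau_{jl}A_j\bar A_l+O(\mu^3),\qquad E_j:=|A_j|^2 .$$
Hence $B_j\bar A_j+C_j\bar B_j=A_j\big(\beta_jE_j-\mu^2(1+2\ii)b_jE_j^2\big)+O(\mu^3)$. The real parts of $(1+\ii)\beta_j$, $(1+\ii)\tau_{jl}$ and $-(1+\ii)(1+2\ii)$ are $\mu^2a_{jj}$, $a_{jl}$ and $1$. So the reduced field for $A$ satisfies
$$\dot E_j=2\mu^2E_j\Big(r_j+\sum_la_{jl}E_l+b_jE_j^2\Big)+O(\mu^3).$$
Here the real numbers $r_j,a_{jl},b_j$ are at our disposal. Put $E_j=1+sx_j$ and choose them so that the bracket equals $sY_j(x)$. Then
$$\dot x_j=2\mu^2\big((1+sx_j)Y_j(x)+O(\mu/s)\big).$$
Take $s$ small and then $\mu$ small. The reduced field is an $(r,\eta)$-model of $Y$, with $\pi_j=(|A_j|^2-1)/s$, $\iota_j=\sqrt{1+sx_j}$ and $r'=\sqrt{2d}$. By Lemma \ref{fast}, \eqref{env} is also a model for large $\kappa$. After a small perturbation we may assume that no $\rho_\alpha$ vanishes.

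\emph{Step 2: carriers.} Let $\nu\in\R^d$ have rationally independent components, and put $\nu_\alpha=\alpha\cdot\nu$. The system
\begin{equation}\label{carrier}
\dot z_\alpha=(\ii\omega\nu_\alpha+\lambda_\alpha)z_\alpha+\rho_\alpha\Big(\sum_{\beta\in\Sigma}z_\beta\Big)^2
\end{equation}
has \eqref{env} as its average, and $\pi$ depends only on moduli. By Lemma \ref{avg}, it is a model of $Y$ for large $\omega$, with constants independent of $\omega$.

\emph{Step 3: the polynomial.} Put $P_0=\prod_{\alpha\in\Sigma}(z-\ii\nu_\alpha)$. Lemma \ref{interp} gives a stable polynomial $A$ with simple roots such that $(AP_0')(\ii\nu_\alpha)=1/\rho_\alpha$. Define
$$P(z)=\omega^{1-|\Sigma|}A(z/\omega)\prod_{\alpha\in\Sigma}(z-\ii\omega\nu_\alpha-\lambda_\alpha).$$
For large $\omega$ its roots $\zeta$ are simple. By partial fractions, $P(D)y=y^2$ is linearly equivalent to
$$\dot z_\zeta=\zeta z_\zeta+y^2/P'(\zeta),\qquad y=\sum_\zeta z_\zeta .$$
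As $\omega\to\infty$ we have $1/P'(\ii\omega\nu_\alpha+\lambda_\alpha)\to\rho_\alpha$. At the other roots, $\re\zeta\le-c\omega$ and $1/P'(\zeta)$ is bounded. We extend $\iota$ by zero in the components of these other roots. Along an admissible $\delta'$-trajectory they remain $O(\delta'+1/\omega)$ as long as $y$ remains in a fixed bounded set. For $\delta'$ small and $\omega$ large, the components $(z_\alpha)$ therefore form an admissible trajectory of \eqref{carrier}, and this in turn bounds $y$. Finally, multiplying $y$ by a constant makes $P$ monic.
\end{proof}

\subsection{Ladders}
\begin{prop}\label{ladder}
The class of systems
\begin{equation}\label{lad}
\begin{aligned}
\dot y_1&=ay_1+y_1^2-b_1y_2,\\
\dot y_j&=b_{j-1}y_{j-1}-b_jy_{j+1}\qquad(1<j<m),\\
\dot y_m&=b_{m-1}y_{m-1}-d_*y_m,
\end{aligned}
\end{equation}
with $m\ge3$ and $a,b_j,d_*>0$, is universal.
\end{prop}

\begin{proof}
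We use Darlington's synthesis of filters \cite{Da}. The related fact that such tridiagonal matrices can have any spectrum is proved in \cite{GS}. Let $P$ be real and monic of degree $m$, and write $P^*(z)=P(-z)$. For $\Lambda>0$ the even polynomial $PP^*+\Lambda^{2m}$ is positive on the imaginary axis. So it equals $WW^*$, with $W$ monic and stable of degree $m$. By the maximum principle, $|P/W|<1$ for $\re z\ge0$.

As $\Lambda\to\infty$, the roots of $W$ divided by $\Lambda$ converge to the roots of $(-1)^mz^{2m}+1$ with negative real part. Hence, for large $\Lambda$,
$$W-P=2aU,\qquad a>0,\qquad U\text{ monic and stable of degree }m-1,$$
and the coefficients of $U/U(0)$ converge to those of the constant polynomial $1$.

Put $U_m=P+aU=(W+P)/2$ and $U_{m-1}=U$. Then for $j=m$,
\begin{equation}\label{inv}
U_{j-1}\text{ is stable and }U_jU_{j-1}^*+U_j^*U_{j-1}\text{ is a positive constant.}
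\end{equation}
Suppose that \eqref{inv} holds for monic polynomials of degrees $j\ge2$ and $j-1$, and let $T=U_j-zU_{j-1}$. Then $TU_{j-1}^*+T^*U_{j-1}$ is the same constant, which forces $\deg T\le j-2$. The function $T/U_{j-1}$ is holomorphic for $\re z\ge0$, vanishes at infinity and has positive real part on the imaginary axis. So it has positive real part in the whole closed half-plane. It follows that $T$ is stable and that $T/U_{j-1}\sim b^2/z$ at infinity, for some $b>0$. Thus $T=b^2U_{j-2}$ with $U_{j-2}$ monic of degree $j-2$, and \eqref{inv} holds for $j-1$. By induction,
$$U_{m-j+1}=zU_{m-j}+b_j^2U_{m-j-1}\quad(1\le j<m),\qquad U_1=z+d_*,\qquad U_0=1,$$
with $b_j,d_*>0$. The linear change of variables $y_j=b_1\cdots b_{j-1}U_{m-j}(D)y/U(0)^2$ transforms \eqref{lad} into
$$P(D)y=\big(U(D)y/U(0)\big)^2 .$$
This system converges locally uniformly to $P(D)y=y^2$ as $\Lambda\to\infty$. We conclude with Proposition \ref{scalar}.
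\end{proof}

\subsection{A ladder driven by a van der Pol element}
In the network each variable will be a whole cluster of neurons. The diagonal entries of the Jacobian then decide whether the clusters hold together, and the term $ay_1$ in \eqref{lad} would split the first one. We therefore produce this term with an oscillating element that contracts on average. Consider the field $Y$ on $\R^{k+1}$ given by
\begin{equation}\label{chain}
\begin{aligned}
Y_0(\xi)&=\alpha_0+\kappa(\xi_0-\xi_0^3)-\omega_1\xi_1,\\
Y_i(\xi)&=\alpha_i+\omega_i\xi_{i-1}-d_i\xi_i-\omega_{i+1}\xi_{i+1}\qquad(1\le i\le k),
\end{aligned}
\end{equation}
where the last term is absent for $i=k$, the $\alpha_i$ are real and $\kappa,\omega_i,d_i>0$.

\begin{prop}\label{vdp}
Every continuous field has an $(r,\eta)$-model of the form \eqref{chain} whose admissible trajectories satisfy, for some constants $c,C>0$,
\begin{equation}\label{contr}
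\int_{\tau_1}^{\tau_2}\partial_iY_i(\xi(\tau))\,d\tau\le C-c(\tau_2-\tau_1)\qquad\text{for all }\tau_1\le\tau_2\text{ and }0\le i\le k .
\end{equation}
\end{prop}

\begin{proof}
Start from a model \eqref{lad}. Put $v_*=1/\sqrt{15}$ and $E_*=16/15$. After translating $y_1$ and dilating all variables, its first two equations become
$$\dot y_1=\mathcal F:=\alpha'+\tfrac{15}8v_*y_1^2-b_1y_2,\qquad\dot y_2=\alpha''+b_1y_1-b_2y_3 ,$$
and the others are unchanged. In \eqref{chain} take $k=m+1$, $\omega_1=\omega_2=\omega/\sqrt2$, $\omega_3=2b_1$, $\omega_{j+2}=b_j$ for $j\ge2$, and $d_k=d_*$. For the moment let the other $d_i$ vanish. Take
$$\alpha_0=-\kappa(5v_*^3-v_*)+2\alpha'/\kappa,\qquad\alpha_3=-\omega_3v_*+\alpha''/\kappa,$$
and let the other $\alpha_i$ vanish. In the variables $v=(\xi_0+\xi_2)/2$ and $Z=(\xi_0-\xi_2)/2+\ii\xi_1/\sqrt2$, the terms containing $\omega$ reduce to $\dot Z=\ii\omega Z$. Moreover $\xi_0=v+\re Z$. With $E=|Z|^2$ and $e=E-\frac43(1-3v^2)$, the averaged system gives
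$$\dot v=\tfrac12\alpha_0+\tfrac\kappa2\big(5v^3-v-\tfrac32ve\big)-b_1\xi_3,\qquad\dot E=-\tfrac38\kappa Ee,\qquad\dot\xi_3=\alpha_3+\omega_3v-\omega_4\xi_4,$$
and the equations for $\xi_4,\dots,\xi_k$ are unchanged. We make the affine change of variables
$$y_1=\kappa\big(v-v_*-\tfrac{15}8v_*(E-E_*)\big),\qquad f=\kappa^2\big(E-E_*+8v_*(v-v_*)\big),\qquad y_j=\kappa\xi_{j+1}\quad(j\ge2).$$
Up to errors $O(1/\kappa)$ that are locally uniform in $(y,f)$, we have $\kappa(v-v_*)=y_1/2$ and $\kappa^2e=f+y_1^2$. Consequently, with the same errors,
$$\kappa\dot v=\mathcal F-\tfrac34v_*(f+y_1^2),\qquad\kappa\dot E=-\tfrac25(f+y_1^2).$$
It follows that $y$ solves the ladder equations up to $O(1/\kappa)$, while
$$\dot f=\kappa\big(8v_*\mathcal F-\tfrac45(f+y_1^2)+O(1/\kappa)\big).$$
By Lemma \ref{fast} this system is a model for large $\kappa$, and $(v,E)=(v_*,E_*)+O(1/\kappa)$ along its admissible trajectories. We fix such a $\kappa$. Since $E_*>0$, the averaged system in the variables $(v,Z,\xi_3,\dots)$ is a model too: we substitute $E=|Z|^2$ in $\pi$ and take $Z=\sqrt E$ in $\iota$. By Lemma \ref{avg}, \eqref{chain} is then a model for large $\omega$.

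Along its admissible trajectories we have $\xi_0=\tilde v+\re(e^{\ii\omega\tau}\tilde Z)+O(1/\omega)$. Here $(\tilde v,\tilde Z)$ comes from an admissible trajectory of the averaged system, so it is bounded and Lipschitz uniformly in $\omega$. Integration by parts gives
$$\int_{\tau_1}^{\tau_2}(1-3\xi_0^2)\,d\tau=\int_{\tau_1}^{\tau_2}\big(1-3\tilde v^2-\tfrac32|\tilde Z|^2\big)\,d\tau+O\Big(\frac{1+\tau_2-\tau_1}\omega\Big).$$
Since $1-3v_*^2-\frac32E_*=-\frac45$, we obtain \eqref{contr} for $i=0$ when $\kappa$ and then $\omega$ are large.

Finally we replace the vanishing $d_i$ by small positive numbers and decrease $\delta$. The new admissible trajectories are admissible for the previous field, and \eqref{contr} now holds for every $i$.
\end{proof}

\section{Dynamics of clusters}\label{sec:clusters}
\subsection{Reduction of the network}
Fix finitely many weights $m_i>0$, constants $c_i\in\R$, and a compact set of vectors $\theta^{in}$ with $\theta_i^{in}<c_i$ for all $i$. Let $\varsigma$ be the sign of $b_0$. We place the clusters near a high level of activity $R$, and we use the rescaled activity $\mathcal N=\varsigma(N-R)$.

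\begin{prop}[Cluster equations]\label{reduction}
Assume \eqref{rule}, (A1) and (A3), and let $\gamma>0$ and $\varepsilon\ge0$. There are numbers $e_R>0$ with $e_R\to0$ such that the following holds for large $R$. There exist disjoint compact sets $\Omega_i$ of positive measure and data that depend continuously on $\theta^{in}$, with symmetric kernels and a common density of mass $1$. Every datum within $R^{-3}$ of one of these has a unique global solution. On $\R\times\bigcup\Omega_i$ there is a function $\zeta$, bounded, Lipschitz in $t$ and constant in time for $t\le0$, such that $\theta=\Hc_\varepsilon*\zeta$ satisfies
\begin{equation}\label{cl}
\partial_t\zeta+\zeta=c_i-\sum_j\frac{m_j}{|\Omega_j|}\int_{\Omega_j}\Gamma\big(\theta(t,x)-\theta(t,y)\big)\,dy+O(e_R),
\end{equation}
\begin{equation}\label{cl2}
\zeta(0,x)=\theta_i^{in}+O(e_R),\qquad\mathcal N(t,x)=\theta(t,x)+O(e_R),
\end{equation}
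for $x\in\Omega_i$. The errors are uniform in $t\ge0$, in $x$ and in the datum. The function $\zeta$ is a continuous affine function of $w$.
\end{prop}

\begin{proof}
\emph{Step 1: the data.} The clusters will carry a mass $O(1/R)$. We store the remaining mass in $l_0$ groups whose activities are too far apart to interact. The integer $l_0$ is fixed below, independently of $R$.

By (A3), the open set $U=\{|I-S_0|<R^{-3/2}\}$ has measure at least $cR^{-3/2}$. So it contains disjoint compact sets $\Omega_i$ and $\Omega'_1,\dots,\Omega'_{l_0}$ with
$$|\Omega_i|=\frac{m_i}{\gamma|b_0|R^2},\qquad|\Omega_l'|=\frac1{l_0\,10^lR^2}.$$
Choose a continuous $g^*\ge0$ with compact support in $U$ such that
$$g^*=(R+\varsigma c_i)/F_0\ \text{ on }\Omega_i,\qquad g^*=\vartheta\,10^lR^2\ \text{ on }\Omega'_l,$$
and such that the mass of $g^*$ outside these sets is at most $R^{-2}$. The constant $\vartheta\in[\frac12,1]$ is adjusted so that $\int g^*=1$. Let $\chi_i$ be continuous, with values in $[0,1]$, equal to $1$ on $\Omega_i$ and to $0$ on all the other sets. Put $u_0=\sum_i(c_i-\theta_i^{in})\chi_i$ and $S_{in}=S_0+u_0/(|b_0|R)$. The reference datum is
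$$n_0(s,x)=g^*(x)F(S_{in}(x))\,\Pi(s,S_{in}(x)),\qquad w_0(x,y)=\frac{\gamma\,u_0(x)u_0(y)}{\sum_jm_j(c_j-\theta_j^{in})}.$$

\emph{Step 2: global existence.} Consider a datum within $R^{-3}$ of this one, and put
$$M^*(t)=\sup_x\int_\Omega w(t,x,y)\,\big(g^*(y)+R^{-3}\big)\,dy .$$
Then $M^*(0)=O(1/R)$, the function $M$ of Lemma \ref{wp} satisfies $M\le L(2+p_\infty)M^*$, and $0\le S-I\le p_\infty M^*$. Choose $l_0$ so large that, while $M^*\le2\gamma/l_0$, we have $M\le\frac14$ and, by Lemma \ref{response},
$$\tfrac12F_0g^*\le N\le2F_0g^*\quad\text{on all the sets }\Omega_i\text{ and }\Omega_l' .$$
The ranges of $N$ on $\bigcup\Omega_i,\Omega_1',\dots,\Omega'_{l_0}$ are then at mutual distance at least $R$. So for each $x\in\Omega$ we have $G(N(t,x),N(t,\cdot))\le e^{-R^2/4}$ on all the $\Omega'_l$ except at most one. Each $\Omega_l'$ has mass at most $1/l_0$, and the mass outside their union is $O(1/R)$. The equation for $w$ gives $M^*\le\gamma/l_0+O(1/R)$. Hence the bound $M^*\le2\gamma/l_0$ persists and the solution is global.

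\emph{Step 3: the equations.} Let $x\in\Omega_i$. The kernel is bounded independently of $R$, and $w(t,x,y)\le R^{-3}+\gamma e^{-R^2}$ for $y\in\Omega_l'$. Therefore
$$S(t,x)-S_0=\int_{\bigcup\Omega_j}w(t,x,y)N(t,y)\,dy+O(R^{-3/2})=O(1/R).$$
By Lemma \ref{response}, $N=R+O(1)$ on $\bigcup\Omega_j$. Define
$$u(t,x)=|b_0|R^2\int_{\bigcup\Omega_j}w(t,x,y)\,dy\quad(t\ge0),\qquad u(t,x)=u(0,x)\quad(t<0),\qquad\zeta=c_i-u .$$
Then $u(0,x)=u_0(x)+O(R^{-3})$, which gives the first part of \eqref{cl2}. With $S=S_{in}$ for $t<0$, we have $S-S_0=u/(|b_0|R)+O(R^{-3/2})$ for all real $t$. A further application of Lemma \ref{response} yields
$$N=(R+\varsigma c_i)\Big(1-\frac\varsigma R\,\Hc_\varepsilon*u+o(1/R)\Big)=R+\varsigma\,\Hc_\varepsilon*\zeta+o(1),$$
which is the second part of \eqref{cl2}. Finally,
$$\partial_tu+u=\sum_j\frac{m_j}{|\Omega_j|}\int_{\Omega_j}G(N(t,x),N(t,y))\,dy .$$
Since $\phi(+\infty)=1$ and $\Gamma$ is even and Lipschitz, this is \eqref{cl}.
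\end{proof}

\subsection{Building the chain from clusters}
If there is no memory and $\theta$ is constant on each cluster, then \eqref{cl} becomes the particle system $\dot\theta_i=V_i(\theta)$, where
\begin{equation}\label{V}
V_i(\theta)=c_i-\theta_i-\sum_jm_j\Gamma(\theta_i-\theta_j),\qquad\Lambda_i(\theta):=\partial_iV_i(\theta)=-1-\sum_jm_j\Gamma'(\theta_i-\theta_j).
\end{equation}
Because $\Gamma'$ is odd, the off-diagonal part of its Jacobian is skew-symmetric in the variables $\sqrt{m_i}\,\theta_i$. This is the structure of \eqref{chain}.

\begin{lem}\label{build}
Let $Y$ be of the form \eqref{chain}. For small $h>0$ there are $m_i,s_i>0$ and $c_i,\theta_i^*\in\R$, for $0\le i\le k+1$, with $s_i\to0$ and $\liminf(c_i-\theta^*_i)>0$ as $h\to0$, and with the following property. At $\theta_i=\theta_i^*+s_i\xi_i$ we have, locally uniformly in $\xi\in\R^{k+2}$,
\begin{gather*}
\frac{V_i}{hs_i}=Y_i(\xi_0,\dots,\xi_k)-\one_{\{i=k\}}\xi_{k+1}+o(1),\qquad\frac{\Lambda_i}h=\partial_iY_i(\xi_0,\dots,\xi_k)+o(1)\qquad(0\le i\le k),\\
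V_{k+1}=-s_{k+1}\big(\xi_{k+1}+O(h)\big),\qquad\Lambda_{k+1}=-1+O(h^2).
\end{gather*}
\end{lem}

\begin{proof}
\emph{Step 1: choice of the parameters.} Let $K(u)=-\Gamma'(u)=2ue^{-u^2}$. It attains its maximum at $u_*=1/\sqrt2$. There $\Gamma''$ changes sign and $\Gamma'''(u_*)=4K(u_*)$. Put $\omega_{k+1}=1$ and $d_0=-\kappa$, and define reference weights by
$$\bar m_1=1/K(u_*),\qquad\bar m_{i-1}=h^2\omega_i^2\,\bar m_i\quad(1\le i\le k+1).$$
We take $0=\theta_0^*>\theta_1^*>\dots>\theta^*_{k+1}$, with gaps $\Delta_i=\theta^*_{i-1}-\theta_i^*$. The first gap $\Delta_1\in[\frac12,1]$ is free for now. For $i\ge2$, we define $\Delta_i>1$ by $\bar m_iK(\Delta_i)=1$. These gaps tend to infinity and are $O(|\log h|^{1/2})$.

Set $m_0=\bar m_0$. The conditions $\Lambda_i(\theta^*)=-hd_i$ for $0\le i\le k$ read
$$\sum_{j>i}m_jK(\theta_i^*-\theta_j^*)-\sum_{j<i}m_jK(\theta_j^*-\theta_i^*)=1-hd_i .$$
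This is a linear system for $\beta_j=m_jK(\Delta_j)$, $1\le j\le k+1$. In the $i$-th equation the coefficient of $\beta_{i+1}$ is $1$. For $j>i+1$ the coefficient of $\beta_j$ is at most $K(\Delta_j+\frac12)/K(\Delta_j)=o(1)$. For $1\le j<i$ its modulus is at most $K(\Delta_{j+1})/K(\Delta_j)=O(h^2)$, and the term containing $m_0$ is $O(h^2)$. So there is a unique solution. It is continuous in $\Delta_1$, and $\beta_j\to1$ uniformly in $\Delta_1$.

Let $\psi(u)=\sum_{j\ge1}m_j\Gamma(u-\theta_j^*)$. The terms with $j\ge2$ tend to $0$ in $\C^4([-\frac14,\frac14])$. Hence $\psi''(0)=\Gamma''(\Delta_1)/K(\Delta_1)+o(1)$. By the intermediate value theorem we can choose $\Delta_1$ so that $\psi''(0)=0$. Then $\Delta_1\to u_*$, $\psi'''(0)\to4$, and $m_j/\bar m_j\to1$ for all $j$. Finally put
$$s_0=\sqrt{3\kappa h/2},\qquad s_i=s_0\sqrt{m_0/m_i},$$
so that $s_i=O(h^{3/2})$ for $i\ge1$. Choose $c_i$ so that $V_i(\theta^*)=hs_i\alpha_i$, with $\alpha_{k+1}=0$. Then $c_i-\theta_i^*=\sum_jm_j\Gamma(\theta_i^*-\theta_j^*)+o(1)$. The sum is at least $m_i$ for $i\geq1$ and at least $m_1\Gamma(1)$ for $i=0$.

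\emph{Step 2: the Jacobian.} The values of the $V_i$ at $\xi=0$ are the announced ones, so it suffices to compare derivatives. Displacements of size $O(h^{1/2})$ change each $\Gamma'(\theta_i-\theta_j)$ with $i\ne j$ by a factor $1+o(1)$. For $j\neq i$,
$$\frac{\partial}{\partial\xi_j}\frac{V_i}{hs_i}=\frac{\sqrt{m_im_j}}h\,\Gamma'(\theta_i-\theta_j).$$
This tends to $\omega_i$ for $j=i-1$ and to $-\omega_{i+1}$ for $j=i+1$, and it is $O(h)$ for $|i-j|\ge2$. The diagonal entries are $\Lambda_i/h$.

For $i\ge1$, the terms with $j<i$ in $\Lambda_i$ are $O(h^2)$. This gives $\Lambda_{k+1}=-1+O(h^2)$. The terms with $j>i$ vary by $O(h^{3/2}|\log h|^{1/2})$, so $\Lambda_i=-hd_i+o(h)$ for $1\le i\le k$. For $i=0$, Taylor's formula gives
$$\Lambda_0=-1-\psi'(s_0\xi_0)+O(h^{3/2})=h\kappa-\tfrac12\psi'''(0)s_0^2\xi_0^2+O(h^{3/2})=h\kappa(1-3\xi_0^2)+o(h).$$
This proves all the claims.
\end{proof}

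\subsection{Proof of Theorem \ref{main}}
We may assume that $\eta<\frac12$ and that $X(q)\cdot q<-\frac32\eta$ for $|q|=\frac32$. Then $\eta$-trajectories cannot leave $\B_{3/2}$. Let $Y$ be a $(2,\eta)$-model of $X$ given by Proposition \ref{vdp}, with $\pi,\iota,\lambda,\delta,r'$. For small $h$ we take the parameters of Lemma \ref{build}, and for $q_0\in\B_1$ we put
$$\theta_i^{in}=\theta_i^*+s_i\,\iota_i(q_0)\quad(i\le k),\qquad\theta^{in}_{k+1}=\theta^*_{k+1}.$$
Then $\theta^{in}_i<c_i$. For large $R$, Proposition \ref{reduction} provides the sets $\Omega_i$, the data $\mathcal D(q_0)$, the radius $\delta_1=R^{-3}$ and the global solutions.

Below, $o(1)$ denotes a quantity that is as small as we wish when $h$ is small and then $R$ is large. The constants in $O_h$ may depend on $h$ but not on $R$. All bounds are uniform in time and in the datum.

Fix points $x_i\in\Omega_i$, and write $\zeta_i(t)=\zeta(t,x_i)$ and $\theta_i(t)=\theta(t,x_i)=\theta_i^*+s_i\xi_i(t)$. Consider an interval $[0,T]$ on which
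\begin{equation}\label{boot}
|\xi|\le r'+2,\qquad|\theta(t,x)-\theta_i(t)|\le\sqrt{e_R}\quad\text{for all }i\text{ and }x\in\Omega_i .
\end{equation}
Both inequalities are strict at $t=0$. We shall improve both on $[0,T]$, so that by continuity they hold for all times.

\emph{Step 1: the clusters follow the chain.} By \eqref{cl} and \eqref{boot},
$$\mathcal V_i:=\dot\zeta_i+\zeta_i-\theta_i=V_i(\theta_0,\dots,\theta_{k+1})+O_h(\sqrt{e_R}).$$
For the last cluster, Lemma \ref{build} gives $\dot\zeta_{k+1}+\zeta_{k+1}=\theta^*_{k+1}+s_{k+1}\,o(1)$. Integrating this equation and convolving with $\Hc_\varepsilon$, we get $\xi_{k+1}=o(1)$. Hence $\mathcal V_i=hs_i(Y_i(\xi)+o(1))$ for $i\le k$. For these indices we introduce
$$\tau=\frac{ht}{Q(0)},\qquad\tilde\xi_i(\tau)=\xi_i(0)+\frac1{s_iQ(0)}\int_0^t\mathcal V_i .$$
Lemma \ref{memory} gives $\tilde\xi_i(\tau)=\xi_i(t)+O(h)$. Therefore
$$\frac{d\tilde\xi}{d\tau}=Y(\tilde\xi)+o(1),\qquad\tilde\xi(0)=\iota(q_0)+o(1).$$
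So $\tilde\xi$ is admissible as long as $\pi(\tilde\xi)\in\B_2$. During that time $q(\cdot)=\pi(\tilde\xi(\cdot/\lambda))$ is an $\eta$-trajectory of $X$ starting at $q_0+o(1)$, and thus it stays in $\B_{3/2}$. Hence $\tilde\xi$ is admissible on the whole interval. In particular it satisfies \eqref{contr}, and $|\xi|\le r'+1$.

\emph{Step 2: the clusters do not split.} Fix $x\in\Omega_i$. Put $z=\zeta(\cdot,x)-\zeta_i$ and $v=\Hc_\varepsilon*z=\theta(\cdot,x)-\theta_i$, and let $\|v\|$ be the supremum of $|v|$ on $[0,T]$. We subtract the equations \eqref{cl} at $x$ and at $x_i$ and use Taylor's formula. By \eqref{boot} the quadratic terms are $O_h(e_R)$, so
$$\dot z+z-v=\Lambda_i\,v+O_h(e_R),\qquad z(0)=v(0)=O_h(e_R),$$
where $\Lambda_i$ is evaluated at $(\theta_0(t),\dots,\theta_{k+1}(t))$.

If $i=k+1$, then $1+\Lambda_i=o(1)$, and integration gives $\|v\|\le o(1)\|v\|+O_h(e_R)$. If $i\le k$, put
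$$\tilde v=v(0)+\frac1{Q(0)}\int_0^t(\dot z+z-v).$$
Lemmas \ref{memory} and \ref{build} give
$$|\tilde v-v|\le Ch\|v\|+O_h(e_R),\qquad\frac{d\tilde v}{d\tau}=\partial_iY_i(\tilde\xi)\,\tilde v+o(1)\|v\|+O_h(e_R).$$
The constants in \eqref{contr} do not depend on $h$ or $R$. So Duhamel's formula yields again $\|v\|\le o(1)\|v\|+O_h(e_R)$. In all cases $\|v\|=O_h(e_R)\le\frac12\sqrt{e_R}$, and \eqref{boot} holds for all times.

\emph{Step 3: the read-out.} By \eqref{cl2} and the previous steps, for $i\le k$ the average of $(\mathcal N-\theta_i^*)/s_i$ over $\Omega_i$ equals $\tilde\xi_i+o(1)$. These averages are affine functions of $\bar N$. We define $\mathcal P$ by composing them with $\pi$, and we take $\lambda_0=\lambda h/Q(0)$. Then $|\mathcal P(\bar N(t))-q(\lambda_0t)|=o(1)$. Finally, $q$ is a continuous function of $\zeta$, so by Lemma \ref{wp} it depends continuously on the datum. \qed

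\section{Spatially-homogeneous density}\label{sec:hom}
The concentration of $g$ served only to make the Gaussian narrow compared with the level of activity. We now impose this directly, by taking
\begin{equation}\label{narrow}
|\Omega|=1,\qquad G(a,b)=\phi(ab)\,\Gamma\big(R(a-b)\big),
\end{equation}
with $\phi$ as in \eqref{rule}. Then almost all the neurons take part in the dynamics.

\begin{thm}[Uniform density and narrow Gaussian]\label{hom}
Assume \eqref{narrow} and (A1), and let $\varepsilon\ge0$.
\begin{enumerate}
\item Assume also (A2), and let $X$ and $\eta$ be as in Theorem \ref{main}. There is $C>0$ such that, for every large $R$, the conclusion of Theorem \ref{main} holds for some $0<\gamma\le C/R$ and some input with $\|I-S_0\|_\infty\le C/R$. The data $\mathcal D(q_0)$ have density $g\equiv1$, and $|\bigcup\Omega_i|=1-1/R$.
\item Let $I\equiv S_0$. For every large $R$ there are $\gamma>0$, two sets $\Omega_0,\Omega_1$ of measure at least $\frac14$, and a datum with $g\equiv1$, such that all nearby data have global solutions with
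$$|N(t,x)-N(t,y)|\ge1/R\qquad\text{for all }t\ge0,\ x\in\Omega_0,\ y\in\Omega_1 .$$
Hence (C3) is false for the rule \eqref{narrow}.
\end{enumerate}
\end{thm}

\begin{proof}
We first check that the conclusions of Proposition \ref{reduction} hold with $\mathcal N=\varsigma R(N-F_0)$. Let $\bar m=\sum_jm_j$, and take disjoint compact sets with $|\Omega_i|=(1-1/R)\,m_i/\bar m$. With $\chi_i$ and $u_0$ as before, put $g^*\equiv1$ and
$$\gamma=\frac{\bar m}{\phi(F_0^2)|b_0|F_0^2R},\qquad I=S_0-\frac{\sum_ic_i\chi_i}{|b_0|F_0R},\qquad S_{in}=I+\frac{u_0}{|b_0|F_0R},$$
$$n_0=F(S_{in})\,\Pi(\cdot,S_{in}),\qquad w_0(x,y)=\frac{\gamma\,\phi(F_0^2)\,u_0(x)u_0(y)}{\sum_jm_j(c_j-\theta_j^{in})}.$$
Now $w=O(1/R)$ at all times. So the solutions are global by Lemma \ref{wp}, and $N=F_0+O(1/R)$ by Lemma \ref{response}. On $\Omega_i$ put $\zeta=c_i-|b_0|F_0^2R\int_{\bigcup\Omega_j}w\,dy$, extended as before to $t<0$. Then
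$$\zeta(0,x)=\theta_i^{in}+O(1/R),\qquad S-S_0=-\frac\zeta{|b_0|F_0R}+O(R^{-2}).$$
Lemma \ref{response} gives \eqref{cl2}, and the equation for $w$ gives \eqref{cl}. The proof of Theorem \ref{main} uses nothing else about the network, so the first point follows.

For the second point take two clusters, with $m_0=m$, $m_1=2m$, $c_i=0$ and $\theta^{in}_i=-m_i$. Then $I\equiv S_0$. As long as $|\theta+m_i|\le m^{-2}$ on each $\Omega_i$, the inequality $1-\Gamma(u)\le u^2$ and \eqref{cl} give
$$|\partial_t\zeta+\zeta+m_i|\le8m^{-3}+2me^{-(m-1)^2}+O(e_R).$$
Hence $|\theta+m_i|\le Cm^{-3}+O(e_R)$, with $C$ independent of $m$. This is less than $\frac12m^{-2}$ if $m$ and then $R$ are large, so the bound persists for all times. By \eqref{cl2}, the values of $\mathcal N$ on the two clusters always differ by at least $m-1\ge1$.
\end{proof}

\section{Perspectives}
Inhibition, symmetry and absence of delay do not force relaxation once the connections learn from similarity. A convergence theorem for the example \eqref{example} has to restrict the data, however small $\gamma$ is.

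Our construction uses widely separated scales, and we have not estimated them. It does not decide whether convergence holds for the particular densities simulated in \cite{TS}. It would be interesting to find the smallest value of $\|g\|_\infty$ at which oscillations appear. They may be hard to detect. Indeed, the Jacobian of \eqref{V} is diagonal plus skew-symmetric, so an equilibrium of the particle system whose clusters all resist splitting, that is $\Lambda_i<0$ for all $i$, is linearly stable.

Theorem \ref{main} gives approximate trajectories. It does not give a conjugacy on an invariant manifold, and we have not proved that exactly periodic solutions exist. It also remains to understand the rates and learning speeds for which (A2) fails. Finally, the mechanism relies on $G$ decreasing with the difference of the activities, and a natural problem is to characterize the learning rules for which it operates.

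\end{document}
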